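# On the Failure of Matching Learning with One Negatively Correlated Restless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gai, Krishnamachari and Liu showed that the MLMR policy learns the best matching of users to resources with logarithmic or nearly logarithmic regret, provided that the Markov chain of each user-resource pair is frozen while that pair is idle. We show by example that this proviso cannot be dropped. Take any two-state chain with positive transition probabilities and negative correlation, however weak. We build an instance with two users, and a number of resources depending on the chain, in which one pair follows this chain and all other rewards are constant. If the chain is restless, or merely advances whenever either user occupies its resource, then with high probability MLMR plays a suboptimal matching in all but a vanishing fraction of the slots, and its regret is linear. After rescaling the rewards, one instance defeats every exploration constant above any prescribed positive value. It also defeats every non-decreasing sequence $L(n)$ above that value for which $L(n)/\ln n$ is non-increasing. The result covers the later policies CombUCB1 and ESCB-2 as well.

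## I. Introduction

In a combinatorial bandit over matchings, $M$ users are assigned to $N$ resources in each slot, and the reward of every assigned pair is observed. The standard policy keeps a sample mean and an exploration bonus for each pair and plays a maximum weight matching. Gai, Krishnamachari and Liu [1] call this policy MLMR and analyze it for *rested* Markov chains, which move only when their pair is played. They bound its regret by $O(\ln n)$ when the exploration constant $L$ is large, and by $O(L(n)\ln n)$ when $L$ is replaced by a slowly diverging sequence.

A physical channel keeps changing when it is not in use, and [1] lists this case as its first direction for future work. The later policies for it discard observations or hold their decisions for long blocks. This leaves open whether MLMR itself needs repair. One might hope that a larger $L$ absorbs the extra dependence, as it does for rested chains, or at least that it does so when the dependence is weak.

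We show that both hopes fail. Consider any two-state chain with positive transition probabilities and second eigenvalue $\lambda<0$. We construct a two-user instance in which this chain is the only source of randomness, and on which MLMR has linear regret for every sufficiently large $L$. The probability of escaping the bad behavior is exponentially small in $L$. For symmetric chains close to i.i.d., $O(\lambda^{-2})$ resources suffice. The result holds under any tie-breaking rule, and for diverging $L(n)$ under the growth condition stated in the abstract. It persists if the chain is frozen whenever its *resource* is idle, so the rested assumption of [1] cannot even be relaxed from pairs to resources.

The cause is combinatorial. The policy tends to leave a pair just after a low reward, which biases its sample mean. The bias is proportional to the exploration bonus of the *matchings* in which the pair is played. When the pair is explored together with many different partners, that bonus is far larger than the pair's own, and the pair's confidence bound is no longer valid.

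Section II reviews related results and Section III fixes the model. Section IV describes the instance, and Section V proves the lower bound. Section VI gives examples, and Section VII concludes.

## II. Prior Work

### A. Combinatorial arms with i.i.d. rewards

The index of [1] descends from UCB1 [2]. For i.i.d. rewards, Kveton *et al.* [3] give a tight logarithmic analysis of the same rule, under the name CombUCB1. Combes *et al.* [4] improve the bound for independent pairs with ESCB. Its second version, ESCB-2, combines the bonuses in the Euclidean norm. Our instance is covered by the logarithmic bound of [3] if the chain is replaced by an i.i.d. sequence.

### B. Rested Markovian rewards

Logarithmic regret for rested chains goes back to Anantharam *et al.* [5], and Tekin and Liu [6] obtained it for UCB1. In this model the observations of a pair form an uninterrupted trajectory, whatever the policy does. Fan and Glynn [7] show that an exploration level tuned to the wrong reward model can cause polynomial regret. In our example, increasing the exploration constant is no remedy.

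### C. Restless Markovian rewards

Tekin and Liu [8] point out that the sample mean of all observations is hard to analyze for restless arms, and they use regenerative cycles instead. Liu, Liu and Zhao [9] use epochs of growing length. The CLRMR policy [10] extends regenerative cycles to combinatorial arms and attains logarithmic regret for large $L$. So our restless instance is learnable, and the failure belongs to the policy. A stronger, dynamic benchmark for restless matchings is studied in [11].

The closest earlier work is that of Grünewälder and Khaleghi [12]. Their Example 1 shows that a specially designed sampling rule can bias the observations of a two-state chain, so the usual analysis of UCB does not carry over. That example concerns neither the sampling rule of UCB nor its regret. We prove that a combinatorial UCB rule creates such a bias by itself and never recovers from it. Adaptive sampling also biases means of i.i.d. rewards [13], but there the confidence bounds remain valid.

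## III. Problem Formulation

There are $M=2$ users and $N$ resources. In each slot the users are assigned distinct resources. One reward depends on a *channel*, a Markov chain $X$ on $\{0,1\}$ with an arbitrary initial state. Its transition probabilities satisfy
$$0<p_{01},p_{10}<1,\qquad \lambda:=1-p_{01}-p_{10}<0 .$$
Let $p$ be the smallest entry of the transition matrix, and put
$$\mu=\frac{p_{01}}{p_{01}+p_{10}},\qquad \kappa=\mu|\lambda|(1-|\lambda|).$$

We treat two models together. In the *restless* model the channel makes a transition in every slot. In the *resource-rested* model it does so only in slots in which some user occupies resource 1. As in [1], the regret $R(n)$ is $n\mu^*$ minus the expected reward in the first $n$ slots, where $\mu^*$ is the largest stationary mean of a matching.

Let $n_{i,j}$ and $\hat\theta_{i,j}$ be the count and the sample mean of pair $(i,j)$ before slot $t$. Fix $1\le r<\infty$ and let $\Phi(a,b)=(a^r+b^r)^{1/r}$. An *index policy* plays every pair at least once in the first $2N$ slots. In each later slot $t$ it plays a matching $\{(1,j),(2,j')\}$ that maximizes
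$$\hat\theta_{1,j}+\hat\theta_{2,j'}+\Phi\Big(\sqrt{\beta_t/n_{1,j}},\sqrt{\beta_t/n_{2,j'}}\Big).\tag{1}$$
Ties may be broken by any non-anticipating rule. We condition on any independent coins that the policy uses.

The policy has *level* $L$ if, for $t>2N$,
$$\beta_t\ge L\ln t,\qquad \beta_t\text{ is non-decreasing},\qquad \beta_t/(\ln t)^2\text{ is non-increasing}.\tag{2}$$
MLMR is the case $r=1$, $\beta_t=L(t)\ln t$. It satisfies (2) when $L(t)\ge L$ is non-decreasing and $L(t)/\ln t$ is non-increasing. This includes constants and arbitrarily slowly diverging sequences. CombUCB1 has $r=1$ and level 1. ESCB-2 has $r=2$ and level $1/2$.

We use two consequences of (2):
$$\sqrt{\beta_{t+1}/\beta_t}\le 1+\frac1{t\ln t},\qquad \beta_t/t\text{ is non-increasing}.\tag{3}$$
The function $\Phi$ is homogeneous and increasing, lies between $\max(a,b)$ and $a+b$, and is 1-Lipschitz in each argument. Differentiation also shows that $\Phi(a,b)-\Phi(a,b')$ is non-increasing in $a$ when $b\ge b'$.

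## IV. An Instance That Traps Matching Learning

Set
$$K=\lceil 10^{16}\kappa^{-2}\rceil,\quad N=K+2,\quad \gamma=\frac{p^2}{100K^3},\quad \delta=\frac{40\gamma}{\sqrt K},\quad \Lambda=1300\sqrt N .$$
The constants are chosen to keep the proof simple. The rewards are as follows; Theorem 2 rescales them into $[1/2,1]$.

| | Resource 1 | Resource 2 | Resources $3,\dots,N$ |
|---|---|---|---|
| User 1 | $\Lambda+X$ | $0$ | $0$ |
| User 2 | $\Lambda+\mu-\delta$ | $0$ | $-\gamma$ |

We call the $K$ pairs $(2,j)$ with $j\ge3$ *decoys*. A matching, or a slot in which it is played, has *type I* if user 1 holds resource 1. It has *type II* if user 2 holds resource 1, and *type III* otherwise. The unique optimal matching is $\{(1,1),(2,2)\}$. The other type I matchings lose $\gamma$, and every type II matching loses $\delta$.

Informally, the trap works as follows. The channel is sampled mainly while user 2 explores decoys. Suppose that it has been sampled $k$ times and that the decoys have bonus $u$. Each further sample lowers this bonus by about $u/(2k)$ on average, while the sample mean moves in steps of order $1/k$. So the policy switches to type II after a fraction of order $u$ of the samples, and it does so just after observing a 0.

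Since $\lambda<0$, the state it then misses is more likely than usual to be a 1. The sample mean therefore falls short by an amount of order $\kappa u$. The bonus of the pair $(1,1)$ is only about $u/\sqrt K$, which is too small to cover this.

The main difficulty in making this rigorous is that a long uninterrupted run of samples would wash out the bias. Lemmas 3, 6 and 7 provide the control needed to exclude this.

## V. Analysis of Regret

Throughout, $L$ exceeds a threshold that depends only on $p_{01}$ and $p_{10}$. Table I collects the notation. A quantity written without an argument refers to the slot $t$ under discussion.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $Y_l$ | channel state at the $l$-th play of $(1,1)$, called *sample* $l$ |
| $g_l$ | number of channel transitions between samples $l$ and $l+1$ |
| $x_l$ | $\mu-(Y_1+\dots+Y_l)/l$, the shortfall of the sample mean |
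| $k,\ x$ | $n_{1,1}$ and $x_k$ |
| $d$ | smallest count of a decoy |
| $w,\ u,\ v$ | $\sqrt{\beta_t/k}$, $\sqrt{\beta_t/d}$ and $\sqrt{\beta_t/n_{2,2}}$ |
| $W$ | $\Phi(w,u)$, the largest bonus of a matching of $(1,1)$ with a decoy |
| $V$ | largest bonus of a type II matching |

We call $l$ a *break* if $g_l\ge2$. All other rewards are constant, so $g_l$ is a function of $Y_1,\dots,Y_l$. If $(1,1)$ is played only finitely often, we extend the sequence of samples with $g_l=1$. Then
$$E[Y_{l+1}\mid Y_1,\dots,Y_l]=\mu+\lambda^{g_l}(Y_l-\mu).\tag{4}$$
Each value of $Y_{l+1}$ has conditional probability at least $p$, because every row of a power of the transition matrix is an average of its rows.

The first three lemmas concern the samples alone.

**Lemma 1** (Maximal ergodic theorem; see [14, Ch. 6]). *If $\xi_1,\xi_2,\dots$ is stationary and integrable, then $E[\xi_1;\ \sup_n(\xi_1+\dots+\xi_n)>0]\ge0$.*

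The next lemma uses the usual Poisson-equation martingale of a two-state chain. Let
$$Q_l=\sum_{i\le l}\big(Y_i-E[Y_i\mid Y_1,\dots,Y_{i-1}]\big),$$
and let $J_l^y$ count the breaks $j<l$ with $Y_j=y$.

**Lemma 2.** *For every $l$, $\ l\,x_l\ge\kappa J_l^0-J_l^1-|Q_l|-2$.*

*Proof:* Summing (4) gives
$$(1-\lambda)\sum_{i\le l}(Y_i-\mu)=Q_l+\sum_{j<l}(\lambda^{g_j}-\lambda)(Y_j-\mu)+e_l,\qquad |e_l|\le2 .$$
Only breaks contribute to the last sum. For $g\ge2$ we have $|\lambda|-|\lambda|^3\le\lambda^g-\lambda\le1+|\lambda|$. Divide by $1-\lambda=1+|\lambda|$ and change signs. ∎

The next lemma says that a sum with positive drift cannot be driven far down by interrupting it only near its record lows. Tracking record lows is an idea familiar from Weber's proof of the Gittins index theorem [15].

For an integer $a\ge1$ and $\eta\in(0,1]$, let $U_j=\sum_{l=a+1}^j(Y_l-\mu+\eta)$. Call a break $j>a$ *low* if $U_j\le\min_{a\le i\le j}U_i+2K$. Let $F(a,\eta)$ be the event that some $h>a$ has $U_h\le-\eta a/3$ while all breaks in $(a,h)$ are low.

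**Lemma 3.** *$\Pr F(a,\eta)\le2\exp(-c_1\eta^2a)$, where $c_1>0$ depends only on the channel.*

*Proof:* Run the channel from stationarity, and let $\xi_i=X_i-\mu+\eta$. Let $S$ be the event that all partial sums of the $\xi_i$ are non-negative. Lemma 1 applied to $-\xi$ gives $\eta=E\xi_1\le E[\xi_1;S]\le2\Pr S$.

Let $\ell=\lceil2K/(1-\mu)\rceil+1$. Say that a stopping index $\sigma\ge a$ *succeeds* if the next $\ell$ samples equal 1 and the full channel trajectory starting at sample $\sigma+\ell+1$ lies in $S$. The conditional law of that sample dominates $p$ times the stationary law. By the strong Markov property, success has conditional probability at least $q_0=p^{\ell+1}\eta/2$.

On success, $U$ stays at or above $U_\sigma$ up to and including the first break $j>\sigma+\ell$. That break, if it exists, has $U_j\ge U_{\sigma+\ell}>U_\sigma+2K$, so it is not low.

Let $\sigma_i$ be the first $j\ge a$ with $U_j\le-2i$. Let $E_i$ be the event that $\sigma_i<\infty$ and all breaks in $(a,\sigma_i)$ are low. The increments of $U$ are at least $-1$, so $U_{\sigma_i}>-2(i+1)$. Success at $\sigma_i$ therefore excludes $E_{i+1}$, and $\Pr E_{i+1}\le(1-q_0)\Pr E_i$. Finally, $F(a,\eta)\subseteq E_{\lfloor\eta a/6\rfloor}$. ∎

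Let $\mathcal G$ be the event that both of the following hold:

- $|Q_l|\le\sqrt{Ll\ln l}$ for all $l\ge2$.
- $F(a,1/q)$ fails for all integers $a\ge2$ and $q\ge1$ with $a\ge q^2L\ln a$.

The Azuma–Hoeffding inequality and Lemma 3 give
$$\Pr\mathcal G^c\le\sum_{l\ge2}2l^{-2L}+\sum_{a\ge2}2a^{1-c_1L}\le e^{-cL},\tag{5}$$
where $c>0$ depends only on the channel. The rest of the analysis is deterministic.

Let $t_0$ be the least $t>2N$ with $10^4t\ge\beta_t$. Then $t_0\to\infty$ as $L\to\infty$. By minimality, $t_0\le\beta_{t_0}/10^4+1$. Hence
$$\beta_t/10^4\le t\quad\text{and}\quad t_0\le\beta_t/4900\qquad\text{for all }t\ge t_0.\tag{6}$$

**Lemma 4.** *For $t\ge t_0$, every pair $(i,j)$ with $j\ge2$ has bonus $\sqrt{\beta_t/n_{i,j}}\le600\sqrt N$, and slot $t$ is not of type III.*

*Proof:* Each user plays a pair of count below $t/(8N)$ in at most $t/8+N$ slots. So in some slot $s\in[t/2,t]$ both played pairs have count at least $t/(8N)$. By (6), the largest index in slot $s$ is at most $\Lambda+1+566\sqrt N$.

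Every pair with $j\ge2$ lies in a matching whose sample means sum to at least $\Lambda-1$. Its bonus in slot $s$ is therefore at most $568\sqrt N$. By slot $t$ it has grown by a factor of at most $\ln t/\ln(t/2)$, which proves the first claim. A type III matching then has index at most $1200\sqrt N<\Lambda-1$, and is not chosen. ∎

From $t_0$ on, the two channel models agree, and a sample is a break exactly when a block of type II slots separates it from the next sample. Define
$$D=\delta-\gamma-x+W-V,\qquad \rho=\max\{0,\ \Phi(w,v)-W+\gamma\}.$$
Here $D$ is the lead of the best type I matching with a decoy over the best type II matching. The lead of the best type I matching of any kind is $D+\rho$. So for $t\ge t_0$,
$$D+\rho\ge0\ \text{ in type I slots},\qquad D+\rho\le0\ \text{ in type II slots}.\tag{7}$$

A type I slot changes $V$ only through $\beta_t$. A type II slot raises each of the two counts that determine $V$ by at most one. Thus
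$$\begin{aligned}&\text{type I:}&&V\le V(t+1)\le V+V/(t\ln t),\\&\text{type II:}&&V(t+1)\ge V\max\{2^{-1/2},\ 1-V^2/(2\beta_t)\}.\end{aligned}\tag{8}$$

If a decoy is played at $t\ge t_0$, it is a least played decoy, and $w+u-\gamma\ge\Phi(w,v)\ge w$. If the optimal matching is played with $n_{2,2}\ge2t_0$, then $k\ge n_{2,2}-t_0\ge n_{2,2}/2$, so $w\le\sqrt2\,v$. These observations give
$$\begin{aligned}&\text{decoy played:}&&u\ge\gamma,\\&\text{optimum played with }n_{2,2}\ge2t_0:&&u-\gamma\le\Phi(w,v)\le2.5v.\end{aligned}\tag{9}$$

Let $T$ be the first slot $t\ge t_0$ in which the optimal matching is played with $v\le\delta$. Let $t_1$ be the first slot in which a decoy of count $t_0$ is played. Either may be infinite. Our aim is to show that $T=\infty$ on $\mathcal G$.

**Lemma 5.** *The following hold for $t_1\le t\le T$.*

*(a) Every decoy has count $d$ or $d+1$, with $d\ge t_0$, and $0.99Kd\le k<k+1\le1.01Kd$.*

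*(b) $u\ge0.99\gamma$, $\ w\le0.01u$, and $u\le W\le1.01u$.*

*(c) $\rho\le u/d\le0.001\gamma$, and a type II slot does not increase $\rho$.*

*(d) Suppose slot $t$ has type I and yields sample $l=k+1$. Put $\chi_l=d(t+1)-d(t)\in\{0,1\}$. Then $V\le2u-x$, $\ \rho\le1.01Ku/l$, and*
$$l\,[D(t+1)-D(t)]\ge Y_l-\mu+x_{l-1}-0.01u-0.51Ku\chi_l-V/\ln l.\tag{10}$$

*Proof:* (a) All counts are below $t_0$ in slot $t_0$, and afterwards only least played decoys are used. This gives the first claim. It also gives $d(t_1)=t_0$. Every play of a decoy from $t_0$ on is a sample, so $k\ge Kd-t_0\ge0.99Kd$.

Now suppose that $(2,2)$ is played before $T$ with $n_{2,2}\ge2t_0$. Then $v>\delta$, and (9) gives $u\le(\gamma/\delta+2.5)v\le\sqrt K\,v/20$. In that slot, therefore, $n_{2,2}\le Kd/400$. It follows that $n_{2,2}\le Kd/400+1$ in slot $t$. The upper bound on $k+1$ now follows from $k\le K(d+1)+n_{2,2}$.

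(b) Let $s\le t$ be the last slot in which a decoy is played. Then $u(s)\ge\gamma$ and $d(t)\le d(s)+1$, so $u\ge0.99\gamma$. The other bounds follow from (a).

(c) Put
$$\psi=\Phi(k^{-1/2},d^{-1/2})-\Phi(k^{-1/2},n_{2,2}^{-1/2}),$$
so that $\rho=\max\{0,\gamma-\sqrt{\beta_t}\,\psi\}$. In slot $s$ we have $\psi\ge\gamma/\sqrt{\beta_s}\ge\gamma/\sqrt{\beta_t}>0$. Increasing $k$ or $n_{2,2}$ does not decrease a positive $\psi$. The one possible increase of $d$ lowers it by at most $(d-1)^{-1/2}-d^{-1/2}\le d^{-3/2}$. Hence $\rho\le u/d$, which is at most $0.001\gamma$ by Lemma 4 and $d\ge t_0$. In particular $\psi>0$. A type II slot leaves $\psi$ unchanged, so it does not increase $\rho$.

(d) By (7) and (c), $V\le\delta-x+W\le2u-x$. The bound on $\rho$ follows from (a) and (c). For (10), note that $x_{l-1}-x_l=(Y_l-\mu+x_{l-1})/l$. Also, $W$ falls by at most $w/l+\chi_lu/(2d)$, and $V$ rises by at most $V/(l\ln l)$. Apply (a) and (b). ∎

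The next lemma shows that the bias stays a fixed fraction below the bonus of the decoy matchings.

**Lemma 6.** *On $\mathcal G$, $\ x\le0.91u$ for $t_1\le t\le T$.*

*Proof:* Fix $t$, and let $B=\beta_t$ and $y_j=\sqrt{KB/j}$. By Lemma 5(a), it suffices to prove that $x_j\le0.9y_j$ for all $j\le k(t)$. Suppose that $h$ is the least index violating this, and put $y=y_h$. Since $x_h<1$, we have $y<1/0.9$ and $h>0.81KB$. By (6), all samples $l\in[0.9h,h]$ are taken after $t_1$. In their slots, $u\le\sqrt{1.01KB/l}\le1.06y$.

Let $a$ be the last index in $[0.9h,h)$ with $x_a\le0.8y$. If there is none, let $a=\lceil0.9h\rceil$. In the first case, $hx_h-ax_a\ge0.1yh$. In the second, the minimality of $h$ gives
$$hx_h-ax_a\ge0.9yh\big(1-\sqrt{a/h}\big)\ge0.045yh .$$
Choose an integer $q$ with $\eta=1/q\in[y/20,y/10]$. With $U$ as in Lemma 3,
$$U_h=-(hx_h-ax_a)+\eta(h-a)\le-0.035yh\le-\eta a/3 .$$
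Moreover, $\eta^2a\ge0.9KB/400\ge L\ln a$. It remains to show that every break $j\in(a,h)$ is low, since then $F(a,1/q)$ occurs, contradicting $\mathcal G$.

Consecutive values of $x_l$ differ by at most $1/l$, so $x_{l-1}\ge0.79y$ for $a<l\le h$. By Lemma 5(d), the slot of such a sample $l$ changes $D$ by at least $\zeta_l/l$, where
$$\zeta_l=Y_l-\mu+0.75y-0.55Ky\chi_l .$$
Across a maximal block of type II slots, $D+\rho$ passes from a non-positive value to a non-negative one, and $\rho$ does not increase. So $D$ does not decrease across the block.

Fix $i\in[a,j)$. In the slot of sample $i+1$ we have $D\ge-\rho\ge-1.2Ky/h$. In the slot after sample $j$ we have $D\le0$. Therefore
$$S_i:=\sum_{l=i+1}^j\zeta_l/l\le1.2Ky/h\qquad(a\le i<j).$$
Summation by parts gives
$$\sum_{l=i+1}^j\zeta_l=(i+1)S_i+\sum_{l=i+1}^{j-1}S_l\le1.2Ky .$$
Successive increases of $d$ are at least $K$ samples apart, so $\sum_{l=i+1}^j\chi_l\le(j-i)/K+1$. Hence
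$$U_j-U_i\le\sum_{l=i+1}^j(Y_l-\mu+0.2y)\le1.75Ky\le2K .$$
So $j$ is low. ∎

**Lemma 7.** *On $\mathcal G$, every type I slot $t\in[t_1,T]$ with $u\le1$ has $V\ge0.08u-\gamma$.*

*Proof:* Lemma 5(d) gives $V(t)\le3$. If $[t_0,t)$ contained no type II slot, then $n_{2,1}<t_0$, and (6) would give $V(t)\ge70$. So there is a last type II slot $s$ in this interval.

By (8), $V(s)\le5$, and then also $V(t)\ge0.99V(s)$. By (7), $V(s)\ge u(s)-\gamma-x(s)$. Thus $u(s)\le7$, which forces $s>t_1$ by (6). Lemma 6 now gives $V(s)\ge0.09u(s)-\gamma$.

All slots strictly between $s$ and $t$ are samples, and $s\ge k(s)$. So (3) and Lemma 5(a) give
$$\frac{\beta_t}{\beta_s}\le\frac ts\le\frac{k(t)+1}{k(s)}\le\frac{1.01\,d(t)}{0.99\,d(s)} .$$
Hence $u(t)\le1.02u(s)$, and the claim follows. ∎

We can now prove the main result.

**Theorem 1.** *Let the channel satisfy $0<p_{01},p_{10}<1$ and $p_{01}+p_{10}>1$. There are positive constants $L_0$, $c$ and $C$, depending only on the channel, for which the following holds in both the restless and the resource-rested model. Run any index policy (1) of level $L\ge L_0$ on the instance of Section IV. With probability at least $1-e^{-cL}$, for every $n>2N$, all but $C\beta_n$ of the first $n$ slots use a suboptimal matching of type II. Moreover,*
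$$\liminf_{n\to\infty}R(n)/n\ge\delta/2 .$$

*Proof:* Suppose that $\mathcal G$ holds and $T<\infty$. Put $m=k(T)$ and $B=\beta_T$. In slot $T$ we have $n_{2,2}\ge B/\delta^2\ge2t_0$. By (9), $u(T)\le2\gamma$, so $T>t_1$. Lemma 5(a) then gives
$$m\ge KB/(5\gamma^2).\tag{11}$$
The optimal matching is chosen in slot $T$ in preference to type II. Hence, by (9),
$$x_m\le\delta+\Phi(w,v)\le4\delta=160\gamma/\sqrt K.\tag{12}$$
We will contradict (12).

*Step 1: late breaks follow only zeros.* Let $B/\gamma\le l\le m$ and $Y_l=1$, and let $t$ be the slot of sample $l$. Then $t\ge t_1$ and $u\le\sqrt{1.01K\gamma}$, so $Ku\le0.11p$ and $V\le3$.

Every sample after the first has conditional mean at most $1-p$. Also, $|Q_{l-1}|\le\sqrt{(l-1)B}$ on $\mathcal G$. Thus $1-\mu+x_{l-1}\ge p-2\sqrt\gamma$. By (7) and Lemma 5(d),
$$l\,D(t+1)\ge p-2\sqrt\gamma-2Ku-3/\ln l>0 .$$
So slot $t+1$ has type I, and $l$ is not a break.

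*Step 2: breaks create bias.* By Step 1, $J_m^1\le B/\gamma$. Lemma 2 and (11) give, for $2\le l\le m$,
$$l\,x_l\ge\kappa J_l^0-B/\gamma-\sqrt{mB}-2\ge\kappa J_l^0-3\gamma m/\sqrt K.\tag{13}$$
Let $t_*$ be the type I slot with $k(t_*)=\lceil m/2500\rceil$, and mark quantities in that slot by a star. By (11), $k_*\ge B/\gamma$, so $t_*>t_1$. Throughout $[t_*,T]$, Lemma 5(a), (11) and (13) give
$$u\le113\gamma,\qquad x\ge-0.001\gamma.\tag{14}$$
In the type I slots of this interval, $V\le227\gamma$ by Lemma 5(d).

Let $J$ be the number of maximal blocks of type II slots in $[t_*,T]$. Each follows a break, and by Step 1 each such break follows a zero. At most one of these breaks is sample $m$ itself. So (13) yields
$$x_m\ge\kappa J/m-4\gamma/\sqrt K.\tag{15}$$

*Step 3: one block changes $D$ very little.* Consider one of these blocks. Let it follow sample $l$, taken in slot $t$, and let $s$ be its last slot. By (7), Lemma 5(d) and (14), $D(t+1)\ge-1.1/l$.

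At the other end, $D(s)\le0$, and (8) gives $V(s)\le\sqrt2\,V(s+1)\le330\gamma$. Also, $\beta_s=u(s)^2d(s)\ge0.97\gamma^2l/K$. So (3) and (8) give
$$D(s+1)\le\frac{W(s)}{s\ln s}+\frac{V(s)^3}{2\beta_s}\le\frac{115\gamma+2\cdot10^7K\gamma}{l}\le\frac{0.1}{l}.$$
The block therefore raises $D$ by at most $2/l\le5000/m$.

*Step 4: there are many blocks.* Write $W=\sqrt{\beta_t}\,\varphi$, where $\varphi=\Phi(k^{-1/2},d^{-1/2})$. The factor $\varphi$ is non-increasing and is unchanged by type II slots. By Lemma 5(a) and (b), $\varphi(T)\le0.03\varphi_*$.

By (3), the total change of $W$ over the type I slots of $[t_*,T)$ is at most
$$-\sqrt{\beta_{t_*}}\,\big(\varphi_*-\varphi(T)\big)+\sum_{l=k_*+1}^m\frac{115\gamma}{l\ln l}\le-0.97W_*+0.001\gamma .$$
The last step holds because $m/k_*\le2500$ and $k_*\ge t_0$ is large. These slots do not decrease $V$. Together they therefore change $D$ by at most
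$$x_*-x_m-0.97W_*+0.001\gamma .$$

On the other hand, Lemma 7 and Lemma 5(b) give
$$D(t_*)\le\delta-x_*+W_*-0.08u_*\le0.93W_*-x_* ,$$
while $D(T)\ge-\rho(T)\ge-0.001\gamma$. The $J$ blocks must supply the difference. Their total contribution is at least
$$x_m+0.04W_*-0.002\gamma\ge0.03\gamma ,$$
by (14) and $W_*\ge0.99\gamma$. Step 3 now gives $J\ge6\cdot10^{-6}\gamma m$.

Since $\kappa\ge10^8/\sqrt K$, inequality (15) gives $x_m\ge596\gamma/\sqrt K$. This contradicts (12). Hence $T=\infty$ on $\mathcal G$.

*Step 5: regret.* When $T=\infty$, every type I slot from $t_0$ on has either a decoy with $u\ge\gamma$ or the pair $(2,2)$ with $v>\delta$. So at most
$$t_0+K(\beta_n/\gamma^2+1)+\beta_n/\delta^2+1$$
of the first $n$ slots are not of type II. By (6), this is at most $C\beta_n$ for $n\ge t_0$. For $2N<n<t_0$ we have $n\le\beta_n$, so the claim holds there too. The probability bound is (5).

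A type II slot earns exactly $\mu^*-\delta$, and no slot earns more than $\mu^*+1$. Since $\beta_n=O(\ln^2n)$,
$$\liminf_{n\to\infty}R(n)/n\ge\delta(1-e^{-cL})-e^{-cL}.$$
This is at least $\delta/2$ for large $L$. ∎

Theorem 1 requires a large level relative to the scale of the rewards. The next theorem transfers it to bounded rewards and any prescribed level.

**Theorem 2.** *Fix a channel as in Theorem 1, and let $L_1>0$ and $\epsilon>0$. There is an instance with two users, $N=\lceil10^{16}\kappa^{-2}\rceil+2$ resources and rewards in $[1/2,1]$ that has the following properties. One pair follows the channel, and all others are constant. In both models, every index policy of level $L_1$ has $R(n)=\Omega(n)$. With probability at least $1-\epsilon$, such a policy plays the optimal matching only $O(\beta_n)$ times in the first $n$ slots.*

*Proof:* Replace each reward $z$ of Section IV by $1/2+\sigma(z+\gamma)$, where $0<\sigma\le1/(2\Lambda+4)$. Every matching has two pairs, so the shift affects no decision. Dividing (1) by $\sigma$ shows that the policy acts as it would on the original instance with $\beta_t/\sigma^2$ in place of $\beta_t$. That policy has level $L_1/\sigma^2$. Choose $\sigma$ so small that $L_1/\sigma^2\ge L_0$ and $e^{-cL_1/\sigma^2}\le\epsilon$, and apply Theorem 1. ∎

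## VI. Examples

*Example 1.* The numerical study in [1] uses eight two-state chains, and all eight have $p_{01}+p_{10}>1$. Each can therefore serve as the channel in our instance. The first has $p_{01}=0.5$ and $p_{10}=0.6$, so $\lambda=-0.1$.

Take $L_1=1/2$ in Theorem 2, and represent each constant reward by an i.i.d. two-state chain with equal rewards. If every chain is rested in the sense of [1], then Theorem 1 of [1] gives MLMR logarithmic regret for every constant $L\ge520$. Now let the channel also advance while user 2 occupies resource 1. The regret becomes linear for all of these $L$, and for $L(n)=\ln\ln n$. It is also linear for CombUCB1 and ESCB-2.

*Example 2.* Let $p_{01}=p_{10}=(1+\varepsilon)/2$, with $\varepsilon>0$ small. Given the entire past, each state of the channel is within total variation distance $\varepsilon/2$ of a fair coin. Here $\kappa=\varepsilon(1-\varepsilon)/2$, so $N=O(\varepsilon^{-2})$ and $\delta=\Theta(\varepsilon^7)$. Thus no level of negative correlation is small enough to be harmless for all instance sizes.

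The constant in $N$ is very large and the loss per slot is very small. These examples delimit what can be proved about the policies. They do not predict the behavior of a small network.

## VII. Conclusion

The guarantees of [1] for MLMR do not extend to restless chains, or to chains that rest only when their resource is idle. Two users and one weakly, negatively correlated two-state channel can force linear regret, and increasing the exploration constant does not help. For general restless matchings, some change to the policy, such as the regenerative cycles of [10], is therefore necessary.

Three questions remain open. We do not know whether order $\lambda^{-2}$ resources are needed for two users. Our construction does not apply to positively correlated two-state channels. Finally, sequences $L(n)$ with large jumps fall outside (2), and they may behave differently because a jump can force a long uninterrupted run of samples.
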